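# Convex bodies on which two-site Lloyd iteration fails to converge from almost every start, and the possible sets of limit axes

Claude

*Autonomous unpublished manuscript*

## Abstract

In every dimension $n\ge3$ there are smooth, positively curved, centrally symmetric bodies, arbitrarily near the ball, on which two-site population Lloyd iteration fails to converge from almost every initial pair. A recent construction gave one antipodal initial pair and one cluster set. Here the limit axes can fill any continuum in $\mathbb{RP}^{n-1}$ that has measure zero and is the boundary of each complementary component. The cluster set is then exactly the set of optimal quantizers. We also determine what a single orbit can do. For $n\ge3$, a nonempty subset of $\mathbb{RP}^{n-1}$ is the set of limit axes of an orbit on some convex body if and only if it is connected and is the boundary of a connected open set. These results hold for ordinary and equal-mass updates. Necessity extends to ordinary updates for log-concave densities with no Laplace marginal, and to equal-mass updates for absolutely continuous laws with finite second moment. In those two settings the planar iteration converges from every admissible start.

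## 1 The question and the result

Let $X$ have an absolutely continuous law $\mu$ on $\mathbb R^n$, $n\ge2$, with finite second moment. After a translation its mean is zero. The *ordinary rule* replaces a pair of sites $Y=(y_+,y_-)$ by the means of their Voronoi cells. Its cost is
$$E(Y)=\mathbb E\min_\pm|X-y_\pm|^2 .$$
The *equal-mass rule* uses the cells of the optimal quadratic transport from $\mu$ to $\frac12(\delta_{y_+}+\delta_{y_-})$, and its cost is the transport cost. A pair is *admissible* if its sites differ and both Voronoi cells have positive mass. For the uniform law on a convex body, any two distinct points of the body qualify. All orbits below start from admissible pairs.

Write $S=\mathbb S^{n-1}$ and $P=\mathbb{RP}^{n-1}$. The *axis* of $Y$ is $[y_+-y_-]\in P$. The *cluster set* of an orbit consists of its subsequential limits as unordered pairs, and their axes are its *limit axes*. For $A\subset P$ and $c>0$ put
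$$A_c=\big\{\{cu,-cu\}: u\in S,\ [u]\in A\big\}.$$
A *continuum* is a nonempty compact connected set. A set is *negligible* if countably many compact sets of measure zero cover it. Such a set is both null and meagre.

For each $n\ge3$, the manuscript [15] constructs a body near the ball and one antipodal pair whose cluster set is $(\mathbb{RP}^{n-2})_c$. We ask whether this failure can be typical, and which other sets can occur.

**Theorem 1 (Prescribed cluster set from almost every start).** *Let $n\ge3$, let $C\subset P$ be a continuum, and let an integer $M\ge0$ and $\varepsilon>0$ be given. There are $c>0$ and a centrally symmetric convex body $K$, with $C^\infty$ boundary, positive principal curvatures and radial function within $\varepsilon$ of $1$ in $C^M(S)$, whose uniform law has the following properties under each rule.*

*(a) The pairs of least cost are exactly the members of $C_c$.*

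*(b) Suppose that $C$ has measure zero and is the boundary of every component of $P\setminus C$. Then the cluster set is $C_c$ for every admissible initial pair outside a negligible subset of $\mathbb R^{2n}$.*

*(c) For arbitrary $C$, there are a negligible set $N\subset P$ and a $C^1$ submersion $\Pi$ from the admissible pairs to $P$, with $\Pi(y,-y)=[y]$, that satisfy the following. If $U$ is a component of $P\setminus C$ and $\Pi(Y)\in U\setminus N$, then the orbit of $Y$ has cluster set $(\partial U)_c$.*

*The same conclusions hold, with other values of $c$, for two smooth even densities. The first has covariance $I$, satisfies $-D^2\log\rho\succeq I/2$ and is standard Gaussian outside $1<|x|<2$. The second is log-concave, and its support is the closed ball of radius three.*

Part (b) applies to $C=\mathbb{RP}^{n-2}$. The cluster set of [15] is thus reached from almost every pair, antipodal or not, and it now consists of the global optima. The iteration then fails to converge with probability one when the sites are sampled independently from $\mu$, or by $k$-means++ [2]. Part (b) also applies to any continuum in $\mathbb R^{n-2}$, placed in a hyperplane of an affine chart of $P$. Every Euclidean continuum is therefore homeomorphic to an almost sure cluster set in some dimension.

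Call $\mu$ *regular* if it has a log-concave density and none of its one-dimensional marginals is a Laplace (symmetric two-sided exponential) law. Log-concave densities with bounded support or Gaussian tails are regular. In particular, so are uniform laws on convex bodies.

**Theorem 2 (Classification of limit axes).** *Let $n\ge2$. Consider an orbit of the equal-mass rule, or an orbit of the ordinary rule for a regular law. Its set of limit axes is connected and is the boundary of a connected open subset of $P$. If $n=2$, the orbit converges.*

*For $n\ge3$ and either rule, a nonempty set $C\subset P$ is the set of limit axes of an orbit on some convex body if and only if $C$ is connected and is the boundary of a connected open set.*

For $n=3$, every arc and every simple closed curve occurs, even one of positive area. A theta curve or a Sierpiński carpet in an affine chart never occurs on a convex body. The planar statement makes three the least dimension in which a convex body carries a nonconvergent two-site orbit, whatever the start.

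### Relation to convergence results

The closest work is [15]. We take from it the description of antipodal orbits by a directional moment, the realization of that moment by a law (Lemma 5 below), and the use of a dense sequence of targets. Its Theorem 3 proves planar convergence for symmetric laws, antipodal starts and a $C^2$ angular moment. Theorem 2 removes these three conditions for the equal-mass rule, and for the ordinary rule when the law is regular.

Portales, Cazelles and Pauwels [18, Thms. 2.3 and 2.5] prove convergence for compactly supported globally subanalytic densities, assuming convex support for the ordinary rule. Emelianenko, Ju and Rand [4] prove that ordinary orbits on bounded convex domains with positive density approach the stationary set. Pagès and Yu [16, Thm. 2.1 of the preprint] show that a bounded orbit approaches a connected set of stationary grids. Theorems 1 and 2 identify the sets of axes that can appear for two sites on a convex body.

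Smooth gradient flows with a circle of limit points are classical; see [1]. Limit sets of general flows were described as boundaries of regions by Vinograd on the two-sphere, and by Jiménez López and Soler López [9] on the projective plane. There the vector field may be chosen freely. Here the dynamics is discrete and must come from a probability law.

Several tools are standard. Lemma 4(b) is the two-level case of the uniqueness argument for log-concave scalar quantization [11, 21]. Saddles are avoided through the stable manifold theorem, as in [13]. Lemma 8 is an instance of asymptotic phase [8]. The planar argument is related to convergence theorems with one neutral direction [3, 6].

**Idea of the construction.** We prescribe no orbit. We build a moment on which an ascending path has no choice. Before reaching $C$, the path must cross infinitely many pairs of nested hypersurfaces. The moment is constant on the first of each pair. On the second it is lower, except in one small window. An ascending path must use every window, and the windows accumulate on the whole boundary. The moment has no local maximum outside $C$, so almost no orbit stops on the way.

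## 2 From the update rules to a directional moment

For a pair $Y$ put
$$u=\frac{y_+-y_-}{|y_+-y_-|},\qquad t=\tfrac12\,u\cdot(y_++y_-).$$
We call $(u,t)$ its *bisector*. The map $Y\mapsto(u,t)$ is a submersion.

Consider the equal-mass rule first. A transport plan is a function $\phi:\mathbb R^n\to[0,1]$ with $\mathbb E\phi(X)=1/2$, giving the fraction sent to $y_+$. Its cost is $-2(y_+-y_-)\cdot\mathbb E[\phi(X)X]$ plus a term independent of $\phi$. Define
$$H(x)=\max_\phi\,2\,\mathbb E[\phi(X)\,x\cdot X].$$
For $x\neq0$ the maximizer is unique almost everywhere. It is the indicator of a half-space with inner normal $x$ and mass $1/2$. Hence $H$ is the support function of a symmetric compact convex set whose faces are points. It is even, convex, positively homogeneous, and positive and $C^1$ off the origin. The updated pair is $(\nabla H(u),-\nabla H(u))$, and its direction is
$$T(u)=\frac{\nabla H(u)}{|\nabla H(u)|},\qquad \nabla H(u)=H(u)u+\nabla_SH(u).\tag{1}$$
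This is a generalized power step [10]. The map $T$ descends to $P$, and its fixed points are the critical points of $H|_S$. If $\mu$ is symmetric, then $H(x)=\mathbb E|x\cdot X|$.

The *trace* of an orbit is the path in $P$ obtained by joining successive directions along their short great-circle arcs.

**Lemma 3 (Ascent along the trace).** *If $Tu\ne u$, then $H$ has positive derivative along the arc from $u$ to $Tu$, except possibly at $Tu$. Along every orbit of $T$ the steps tend to zero. The orbit and its trace have the same limit set, which is a continuum of fixed points.*

*Proof.* Parametrize the arc by arclength as $e(\theta)$, $0\le\theta\le\theta_1<\pi/2$, and put $h=H\circ e$. By (1), $\nabla H(u)=h(0)(u+\tan\theta_1\,e'(0))$, so $h'(0)>0$. Convexity and homogeneity give $H(x)\ge\nabla H(w)\cdot x$ for all $x$ and all $w\in S$. Using this at $w=u$ and at $w=e(\theta)$ yields
$$h(\theta)\ge h(0)(\cos\theta+\tan\theta_1\sin\theta),\qquad h(0)\ge h(\theta)\cos\theta-h'(\theta)\sin\theta .$$
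For $0<\theta<\theta_1$ the first inequality gives $h(\theta)\cos\theta>h(0)$. The second then gives $h'(\theta)>0$.

At $\theta_1$ the first inequality reads $H(Tu)\ge H(u)/\cos\theta_1$. Since $H$ is bounded on $S$, the steps tend to zero. A sequence in a compact space with vanishing steps has a connected limit set. Continuity of $T$ makes each limit point fixed. $\square$

For the ordinary rule put
$$p(u,t)=\mu\{u\cdot x>t\},\qquad q=1-p,\qquad v(u,t)=\mathbb E[X;\,u\cdot X>t].$$
The admissible bisectors form the open set $\mathcal B=\{0<p<1\}$. The updated pair and its bisector are
$$m(u,t)=\Big(\frac vp,-\frac vq\Big),\qquad L(u,t)=\Big(\frac v{|v|},\ \frac{|v|}2\Big(\frac1p-\frac1q\Big)\Big).\tag{2}$$
The two means lie at distances $a=u\cdot v/p-t>0$ and $b=t+u\cdot v/q>0$ from the old bisector. In particular $u\cdot v>0$. The updated pair is admissible, because an open half-space containing the mean of a cell has positive mass. Set
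$$G(u,t)=b-a=2t-u\cdot(m_++m_-).\tag{3}$$
This function vanishes at the bisector of every fixed pair. Along an orbit $(Y_j)$ with bisectors $(u_j,t_j)$ and masses $p_j,q_j$, write
$$\Delta_j=Y_{j+1}-Y_j,\qquad d_j^2=p_j|\Delta_j^+|^2+q_j|\Delta_j^-|^2 .$$

**Lemma 4 (The ordinary rule).** *Let $\mu$ be regular.*

*(a) The functions $p$ and $v$ are $C^1$ on $\mathcal B$, and $L$ is a local diffeomorphism.*

*(b) One has $\partial_tG\ge0$, with strict inequality wherever $G=0$. Each axis therefore carries at most one unordered fixed pair.*

*(c) Every orbit stays in a compact set of admissible pairs and satisfies $E(Y_j)-E(Y_{j+1})\ge d_j^2$. Its ordered limits form a continuum of fixed pairs, all of cost $E_\infty=\lim E(Y_j)$.*

*Proof.* (a) A log-concave density $\rho$ decays at least exponentially and is continuous off the boundary of its convex support. An admissible hyperplane meets the interior of the support, so it meets that boundary in a set of $(n-1)$-dimensional measure zero. Write nearby hyperplanes as graphs and apply dominated convergence. This shows that $p$ and $v$ are $C^1$. Their derivatives in a tangent direction $(\dot u,\dot t)$ are
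$$\dot p=\int_{u\cdot x=t}\ell\rho,\qquad \dot v=\int_{u\cdot x=t}x\,\ell\rho,\qquad \ell(x)=\dot u\cdot x-\dot t .\tag{4}$$
In particular $u\cdot\dot v=t\dot p$.

Suppose that $DL$ annihilates $(\dot u,\dot t)$. By (2), $\dot v=\sigma v$ for a scalar $\sigma$, and
$$\sigma\Big(\frac1p-\frac1q\Big)-\dot p\Big(\frac1{p^2}+\frac1{q^2}\Big)=0,\qquad \sigma\,u\cdot v-\dot p\,t=0 .$$
Since $u\cdot v=p(t+a)=q(b-t)$, the determinant of this system is $a/p+b/q>0$. Thus $\dot p=0$ and $\dot v=0$. Now (4) gives $\int\ell^2\rho=\dot u\cdot\dot v-\dot t\dot p=0$, so $\ell$ vanishes on the hyperplane. As $\dot u\perp u$, we get $\dot u=0$ and $\dot t=0$.

(b) Let $\varrho=-\partial_tp>0$ be the marginal density. Differentiating $a=p^{-1}\int_t^\infty p(u,s)\,ds$ and $b=q^{-1}\int_{-\infty}^tq(u,s)\,ds$ gives
$$\partial_tG=2-\frac{\varrho a}p-\frac{\varrho b}q .\tag{5}$$
By Prékopa's theorem [19], the tails $p$ and $q$ are log-concave in $t$. Hence $p(u,t+s)\le p\,e^{-s\varrho/p}$ for $s\ge0$. Integration gives $\varrho a\le p$, with equality only if this tail is exactly exponential. The same holds for $b$ and $q$.

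If $G=\partial_tG=0$, both tails are exponential and $p=\varrho a=\varrho b=q$. The marginal is then a Laplace law, which is excluded. It follows that $G(u,\cdot)$ has at most one zero.

(c) The old cells with the new sites have cost
$$\mathbb E|X|^2-\frac{|v_j|^2}{p_jq_j}=E(Y_j)-d_j^2\ \ge\ E(Y_{j+1}).$$
This proves the descent inequality and shows that $|v_j|^2/(p_jq_j)$ is positive and nondecreasing. By Cauchy–Schwarz that quantity is at most $2\,\mathbb E[|X|^2;X\in V_j]$, where $V_j$ is the lighter cell. So $p_j$ and $q_j$ are bounded below. The bisectors stay in a compact subset of $\mathcal B$, and the pairs $Y_{j+1}=m(u_j,t_j)$ stay in its image. Finally $\sum d_j^2<\infty$, so $\Delta_j\to0$. Continuity gives the remaining assertions. $\square$

The next lemma is [15, Lemma 2] for a one-parameter family. We repeat the construction because we need joint smoothness.

**Lemma 5 (Realization).** *Let $f$ be smooth and even on $S$. For each of the three types of law in Theorem 1 and all small $|\delta|$, there is a symmetric regular law $\mu_\delta$ of that type with $H|_S=c_\delta(1+\delta f)$, $c_\delta>0$. The law $\mu_0$ is radial. The functions $p,v$ are jointly smooth in $(u,t,\delta)$ for $|t|<1/2$.*

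*Proof.* The cosine transform $\mathcal C\zeta(u)=\int_S|u\cdot w|\zeta(w)\,dS(w)$ is a bijection of the smooth even functions [12, proof of Prop. 3.1]. Take $\zeta=\mathcal C^{-1}f$, and let $\omega$ be the constant $\mathcal C1$.

Let $K_\delta$ have radial function $r_\delta=(1+\delta\omega\zeta)^{1/(n+1)}$. It tends to $1$ in $C^\infty$. For small $\delta$ the boundary is therefore positively curved, and the body is convex. Polar integration, as in [17], gives
$$H|_S=\frac{\mathcal C(r_\delta^{n+1})}{(n+1)|K_\delta|}=\frac{\omega\,(1+\delta f)}{(n+1)|K_\delta|}.$$

For the densities, let $\rho_0$ be standard Gaussian, or proportional to $\exp(-|x|^2-1/(9-|x|^2))$ on $|x|<3$. Let $c_0$ be its constant moment on $S$. By linear independence of powers, some $\eta\in C_c^\infty((1,2))$ has $\int r^n\eta\,dr=1$ and $\int r^{n-1}\eta\,dr=\int r^{n+1}\eta\,dr=0$. Put
$$\rho_\delta(x)=\rho_0(x)+\delta c_0\,\eta(|x|)\,\zeta(x/|x|).$$
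Mass and covariance are unchanged, and $H|_S=c_0(1+\delta f)$. On the closed shell $\rho_0$ is positive and $-D^2\log\rho_0\succeq I$. Thus $-D^2\log\rho_\delta\succeq I/2$ there for small $\delta$.

At $t=0$ we have $p=1/2$ and $v=\nabla H(u)/2$, which are smooth in $(u,\delta)$. By (4), the $t$-derivatives of $p$ and $v$ are integrals over sections. These are jointly smooth for the rapidly decreasing smooth densities $\rho_\delta$. For $K_\delta$, the section has a radial function about $tu$ that is jointly smooth by the implicit function theorem, so the same conclusion holds. $\square$

## 3 A moment that guides every ascending path

In this section and the next, $n\ge3$. We use two facts from differential topology.

First, every connected noncompact Riemannian manifold has a smooth exhaustion function with strictly positive Laplacian [5]. Morse functions are dense in the strong $C^2$ topology [7, Ch. 6]. Hence such a manifold has a Morse exhaustion with no local maximum.

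Second, every closed connected manifold has a Morse function with exactly one local minimum [14]. A diffeomorphism moves that minimum to any chosen point.

**Lemma 6 (Windows).** *Let $U\subset P$ be open and connected, with $U$ and $P\setminus U$ nonempty and $P\setminus U$ connected. There is a Morse exhaustion $g$ of $U$, with no local maximum, that has the following property. If $\gamma:[0,\infty)\to U$ is continuous and $g\circ\gamma$ is nondecreasing and unbounded, then the limit set of $\gamma$ is $\partial U$.*

*Proof.* Take a Morse exhaustion $g_0$ of $U$ with no local maximum, and fix $o\in U$. Choose regular values $\ell_k>g_0(o)$ with $\ell_{k+1}>\ell_k+1$. Let $D_k$ be the component of $\{g_0<\ell_k\}$ containing $o$. These sets are relatively compact in $U$ and increase to $U$. Each $\Sigma_k=\partial D_k$ is a closed smooth hypersurface on which $g_0=\ell_k$.

We claim that $\Sigma_k$ is connected. Suppose a component $V$ of $P\setminus\overline{D_k}$ misses $P\setminus U$. Then $\partial V\subset\Sigma_k$, and $\overline V$ is a compact subset of $U$. We have $g_0=\ell_k$ on $\partial V$, and $g_0>\ell_k$ at nearby points of $V$. This forces a local maximum in $V$. So every component meets the connected set $P\setminus U$, and $P\setminus\overline{D_k}$ is connected.

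Adjoin a two-sided collar of $\Sigma_k$ to both $D_k$ and $P\setminus\overline{D_k}$. We obtain two connected open sets that cover $P$ and intersect in the collar. Since $n\ge3$, we have $H_1(P;\mathbb Q)=0$. The Mayer–Vietoris sequence shows that the collar is connected, which proves the claim.

Next we place the windows. Any finite subset of $U$ lies in $D_k$ for large $k$, and a geodesic from $D_k$ to $\partial U$ crosses $\Sigma_k$. By compactness of $\partial U$,
$$\sup_{z\in\partial U}\operatorname{dist}(z,\Sigma_k)\to0 .$$
Choose $z_k\in\partial U$ so that every tail of the sequence is dense in $\partial U$. Let $x_k$ be a point of $\Sigma_k$ nearest to $z_k$. Let $O_k$ be a neighborhood of $x_k$ in $\Sigma_k$ of diameter less than $1/k$.

For small $\epsilon_k\in(0,1/3)$, the gradient lines of $g_0$ give an outer collar $\Sigma_k\times[0,2]$ on which $g_0(x,s)=\ell_k+\epsilon_ks$. We may assume that $O_k\times[0,2]$ lies within $2/k$ of $x_k$. The collars are disjoint and locally finite in $U$.

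Take a Morse function $\psi_k:\Sigma_k\to[0,1]$ whose only local minimum is $\psi_k(x_k)=0$. Replacing it by $\psi_k/(\psi_k+\nu)$ with small $\nu>0$, we arrange $\psi_k>1/2$ outside $O_k$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,2)$, with $\chi(1)=1$. By Sard's theorem choose $\lambda_k\in[2,3]$ so that $1/(\lambda_k\psi_k(x))$ is a regular value of $\chi'$ for each of the finitely many critical points $x\ne x_k$ of $\psi_k$. On the $k$th collar define
$$g(x,s)=\ell_k+\epsilon_k\big(s-\lambda_k\chi(s)\psi_k(x)\big),$$
and put $g=g_0$ elsewhere. Since $|g-g_0|<1$, this smooth function is an exhaustion.

At a critical point in the collar, $\lambda_k\chi'(s)\psi_k(x)=1$. Thus $x\ne x_k$ and $\chi'(s)\neq0$. The latter forces $\chi(s)>0$, and therefore $d\psi_k(x)=0$. The Hessian is block diagonal, with blocks
$$-\epsilon_k\lambda_k\chi(s)\,D^2\psi_k(x)\qquad\text{and}\qquad-\epsilon_k\lambda_k\chi''(s)\,\psi_k(x).$$
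Both are nonsingular. The first has a positive eigenvalue, because $x$ is not a local minimum of $\psi_k$. So $g$ is Morse and has no local maximum.

By construction,
$$g=\ell_k\ \text{ on }\Sigma_k\times\{0\},\qquad g<\ell_k\ \text{ on }(\Sigma_k\setminus O_k)\times\{1\}.\tag{6}$$
Let $\gamma$ be as in the statement. It eventually leaves every compact subset of $U$, so its limit set lies in $\partial U$. For large $k$ it starts in $D_k$. It must meet $\Sigma_k\times\{0\}$ and afterwards $\Sigma_k\times\{1\}$. By (6) and monotonicity, the second meeting lies in $O_k\times\{1\}$. Its time tends to infinity with $k$, and its distance from $z_k$ tends to zero. Every point of $\partial U$ is therefore a limit point. $\square$

**Proposition 7.** *For every continuum $C\subset P$ there is a smooth $f\le0$ on $P$, with zero set $C$, that has the following property. If $H|_S$ is a positive multiple of $1+\delta f$ and $\delta>0$ is small, then $T$ is a diffeomorphism. Moreover there is a negligible $N\subset P$ such that, for each component $U$ of $P\setminus C$, every $T$-orbit starting in $U\setminus N$ has limit set $\partial U$.*

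*Proof.* List the components as $U_i$. Each has nonempty boundary contained in the connected set $C$. Hence every $P\setminus U_i$ is connected, and Lemma 6 supplies a function $g_i$ on $U_i$.

Put $\varphi_k(s)=e^{-1/(k-s)}$ for $s<k$ and $\varphi_k(s)=0$ otherwise. The function $\varphi_k\circ g_i$ has compact support in $U_i$, and we extend it by zero. Choose $\epsilon_{ik}>0$ so that both $\epsilon_{ik}\varphi_k\circ g_i$ and $\epsilon_{ik}\varphi_k$ have $C^{i+k}$ norm at most $2^{-i-k}$. Then
$$f=-\sum_{i,k\ge1}\epsilon_{ik}\,\varphi_k\circ g_i$$
is smooth and vanishes on $C$. On $U_i$ it equals $F_i\circ g_i$, where $F_i$ is smooth, $F_i<0$ and $F_i'>0$.

For small $\delta$, formula (1) makes $T$ a diffeomorphism close to the identity in $C^1$. At a critical point $w$ of $g_i$,
$$DT(w)=I+D_S^2\log H(w).$$
The last term is a positive multiple of $D^2g_i(w)$, and its norm is less than one. So $w$ is a hyperbolic fixed point with an expanding direction. By the stable manifold theorem [20], the points converging to $w$ lie in the backward images of a compact smooth disc of positive codimension. There are countably many such $w$. Let $N$ be the union of their stable sets. It is negligible.

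Now start in $U_i\setminus N$. The points of $C$ maximize $H$, so they are critical and fixed. Injectivity of $T$ keeps the iterates off $C$, and Lemma 3 keeps the rest of the trace off $C$. The trace therefore stays in $U_i$, and $g_i$ is nondecreasing along it.

If $g_i$ were bounded along the trace, the limit set would be a continuum of critical points of $g_i$. These are isolated, so the orbit would converge to one of them. The start would then lie in $N$. Hence $g_i$ is unbounded along the trace, and Lemmas 6 and 3 give the limit set $\partial U_i$. $\square$

## 4 Orbits from arbitrary pairs

Let $\mu=\mu_\delta$ be a law from Lemma 5. An equal-mass orbit is antipodal after one step. An ordinary orbit need not be, and its direction need not ascend $H$. We show that it shadows an exact orbit of $T$.

**Lemma 8 (Asymptotic phase).** *For small $\delta$ there is a $C^1$ submersion $\pi:\mathcal B\to S$, with $\pi(u,0)=u$, such that every orbit of $L$ satisfies*
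$$t_j\to0,\qquad |u_j-T^j\pi(u_0,t_0)|\to0 .$$

*Proof.* Symmetry gives $p(u,-t)=q(u,t)$ and $v(u,-t)=v(u,t)$. Hence $G(u,0)=0$ and
$$m(u,0)=(\nabla H(u),-\nabla H(u)),\qquad L(u,0)=(Tu,0).\tag{7}$$
By Lemma 4(b), every fixed pair has $t=0$ and is antipodal. Lemma 4(c) then gives $t_j\to0$.

For $\delta=0$ the law is radial, and $L(u,t)=(u,t-G/2)$. At $t=0$ the second coordinate has $t$-derivative $\lambda_0\in(0,1)$, by (5) and Lemma 4(b). Choose $\lambda\in(\lambda_0,1)$ and $\kappa>1$ with $\kappa^3\lambda<1$. By joint smoothness there is a strip $Z=S\times(-\tau,\tau)$, $\tau<1/4$, such that for all small $\delta$ and $(u_0,t_0)\in Z$,
$$\|DL(u_0,t_0)\|\le\kappa,\qquad |t_1|\le\lambda|t_0|,\qquad \|DT^{-1}\|\le\kappa .$$
In particular $L(Z)\subset Z$. If $b_j$ is the supremum of $\|D^2T^{-j}\|$, the chain rule gives $b_{j+1}\le b_1\kappa^{2j}+\kappa b_j$. Thus $b_j=O(\kappa^{2j})$.

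Write $\mathrm{pr}(u,t)=u$ and $R=T^{-1}\circ\mathrm{pr}\circ L$. The map $R$ is even in $t$, and $R(u,0)=u$. So the $\mathbb R^n$-valued function
$$\Theta_j=T^{-j}\circ R-T^{-j}\circ\mathrm{pr}$$
vanishes with its first derivative on $t=0$. Its second derivatives on $Z$ are $O(\kappa^{2j})$. Hence $|\Theta_j|+\|D\Theta_j\|=O(\kappa^{2j}|t|)$.

The maps $\pi_j=T^{-j}\circ\mathrm{pr}\circ L^j$ satisfy $\pi_{j+1}-\pi_j=\Theta_j\circ L^j$. This difference has $C^1(Z)$ norm $O((\kappa^3\lambda)^j)$. Therefore $\pi_j$ converges in $C^1$ to a map $\pi:Z\to S$ with
$$\pi(u,0)=u,\qquad \pi\circ L=T\circ\pi .$$

The first identity makes $\pi$ a submersion on a narrower strip $Z'$. Every orbit enters $Z'$ and stays there. On the open set $L^{-j}(Z')$ define $\pi=T^{-j}\circ\pi\circ L^j$. These definitions agree on overlaps. By Lemma 4(a) they give a $C^1$ submersion on all of $\mathcal B$. Finally,
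$$T^j\pi(u_0,t_0)=\pi(u_j,t_j)=u_j+O(|t_j|).\qquad\square$$

*Proof of Theorem 1.* Take $f$ from Proposition 7 and $\mu_\delta$ from Lemma 5, with $\delta>0$ small enough for these results, for Lemma 8 and for the required $C^M$ bound. Put $c=c_\delta$. Then $H\le c$ on $S$, with equality exactly over $C$, and $\nabla H(u)=cu$ there.

For (a), an antipodal pair has
$$E(ru,-ru)=\mathbb E|X|^2+r^2-2rH(u)\ge\mathbb E|X|^2-c^2,$$
with equality exactly on $C_c$. A pair that is not admissible costs at least $\mathbb E|X|^2$. An admissible pair that is not fixed costs strictly more than its cluster pairs, by Lemma 4(c). All fixed pairs are antipodal. This proves (a) for the ordinary rule. The transport cost is at least $E$ and equals $E$ on antipodal pairs, so its minimizers are the same.

For (c), let $(u,t)$ be the bisector of $Y$. Put $w=u$ for the equal-mass rule and $w=\pi(u,t)$ for the ordinary rule. In both cases $\Pi(Y)=[w]$ is a $C^1$ submersion with $\Pi(y,-y)=[y]$. By (1), or by (7) and Lemma 8,
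$$Y_{j+1}=\big(\nabla H(T^jw),-\nabla H(T^jw)\big)+o(1).$$
If $[w]\in U\setminus N$, Proposition 7 shows that the cluster set is $(\partial U)_c$.

Under the hypotheses of (b), the set $C\cup N$ is negligible. A $C^1$ submersion is locally a coordinate projection, so $\Pi^{-1}(C\cup N)$ is negligible too. Part (c) gives the cluster set $C_c$ for every other admissible pair. $\square$

The conclusion of (b) also holds almost surely for the splitting start of [16], which pairs the mean with one sampled point $y$. The bisector of $(y,0)$ is $(y/|y|,|y|/2)$, so $y\mapsto\Pi(y,0)$ is again a submersion.

## 5 The threshold for limit axes and for dimension

We return to $n\ge2$, with no symmetry assumption. The aim is to show that the trace of a nonconvergent orbit eventually avoids its own limit axes. For the ordinary rule this needs a comparison between one step and the remaining decrease in cost.

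**Lemma 9 (Nonconvergent orbits are slow).** *If an ordinary orbit for a regular law does not converge, then*
$$\frac{E(Y_{j+1})-E_\infty}{d_j^2}\longrightarrow\infty .$$

*Proof.* All $d_j$ are positive. Put $\theta_j=d_{j+1}/d_j$. Lemma 4(c) gives $E(Y_{j+1})-E_\infty\ge\sum_{k>j}d_k^2$, so it suffices to prove $\liminf\theta_j\ge1$.

Suppose $\theta_j<\alpha<1$ infinitely often, and fix $\beta\in(\alpha,1)$. The steps are not summable, so also $\theta_j>\beta$ infinitely often. There are therefore arbitrarily late intervals $[k,l]$ with
$$\theta_k>\beta,\qquad\theta_l<\alpha,\qquad\theta_j\le\beta\quad(k<j\le l).$$
For such an interval, $\sum_{j=k}^{l+1}d_j\le d_k+d_{k+1}/(1-\beta)\to0$. Along a subsequence of intervals, all of $Y_k,\dots,Y_{l+2}$ tend uniformly to one fixed pair $Y^*$.

Let $\Lambda$ be the update on pairs, which is $C^1$, and put $A=D\Lambda(Y^*)$. Differentiation under the expectation gives
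$$\nabla E(Y)=2W(Y)\,(Y-\Lambda(Y)),\qquad W=\operatorname{diag}(pI,qI).$$
Hence $D^2E(Y^*)=2W(Y^*)(I-A)$. It follows that $A$ is self-adjoint for the inner product defined by $W(Y^*)$. In the corresponding norm, uniformly for $k\le j\le l$,
$$\Delta_{j+1}=A\Delta_j+o(\|\Delta_j\|),\qquad\theta_j=\frac{\|A\Delta_j\|}{\|\Delta_j\|}+o(1).\tag{8}$$

Choose $\gamma\in(\alpha,\beta)$ so that $\gamma^2$ is not an eigenvalue of $A^2$. Put $Q(\xi)=\|A\xi\|^2-\gamma^2\|\xi\|^2$. Self-adjointness gives
$$Q(A\xi)-\gamma^2Q(\xi)=\|(A^2-\gamma^2I)\xi\|^2\ge\sigma\|\xi\|^2$$
for some $\sigma>0$. By (8), on a late interval $Q(\Delta_{j+1})\ge\gamma^2Q(\Delta_j)$ for $k\le j<l$. But (8) also gives $Q(\Delta_k)>0$ and $Q(\Delta_l)<0$, a contradiction. $\square$

*Proof of Theorem 2.* Let $C$ be the set of limit axes. It is a continuum by Lemma 3 or Lemma 4(c). If the orbit converges, $C$ is a point, and a point is the boundary of its connected complement. Assume from now on that the orbit does not converge. We claim that a tail of its trace avoids $C$.

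For the equal-mass rule, Lemma 3 makes $H$ strictly increasing along the whole trace. Its value on $C$ is the limit of these values, which proves the claim.

For the ordinary rule, suppose that for infinitely many $j$ the arc from $u_j$ to $u_{j+1}$ contains a point $w_j$ with $[w_j]\in C$. Let $Y_j^*$ be the cluster pair on that axis, labelled so that its bisector is $(w_j,t_j^*)$. The orbit lies in a compact admissible set, so
$$|w_j-u_j|\le|u_{j+1}-u_j|=O(d_j).$$
By (3), $G(u_j,t_j)=-u_j\cdot(\Delta_j^++\Delta_j^-)=O(d_j)$. Since $G$ is $C^1$, also $G(w_j,t_j)=O(d_j)$.

The bisectors of cluster pairs, with both labellings, form a compact set on which $G=0$ and $\partial_tG>0$. Together with $\partial_tG\ge0$, this gives a constant $\sigma>0$ with
$$|G(w_j,t_j)|\ge\sigma\min\{\sigma,|t_j-t_j^*|\}.$$
Hence $|t_j-t_j^*|=O(d_j)$, and
$$|Y_{j+1}-Y_j^*|=|m(u_j,t_j)-m(w_j,t_j^*)|=O(d_j).$$
Assign the cells of $Y_j^*$ to the sites of $Y_{j+1}$. The means of these cells are the sites of $Y_j^*$, so
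$$E(Y_{j+1})\le E(Y_j^*)+|Y_{j+1}-Y_j^*|^2=E_\infty+O(d_j^2).$$
This contradicts Lemma 9 and proves the claim.

The tail of the trace is connected, so it lies in one component $U$ of $P\setminus C$. It accumulates at every point of $C$, which gives $C\subset\partial U$. The reverse inclusion holds for every component. Thus $C=\partial U$.

If $n=2$, then $P$ is a circle and $\partial U$ has at most two points. Being connected, $C$ is a single point. That axis carries only one unordered cluster pair, by (1) or Lemma 4(b). The set of ordered limits is connected, so it is a single pair and the orbit converges.

Finally let $n\ge3$, and let $C=\partial U$ be nonempty and connected, with $U$ open and connected. Then $C$ is a continuum and $U$ is a component of $P\setminus C$. By Theorem 1(c), $C$ is the set of limit axes for almost every pair in the nonempty open set $\Pi^{-1}(U)$. $\square$

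For the equal-mass rule, the two hypotheses in Theorem 1(b) are also necessary. Suppose that $C$ has more than one point and is the set of limit axes from almost every start. An orbit whose initial axis lies in $C$ is constant after one step, so $C$ has measure zero. Every component of $P\setminus C$ contains the initial axis of a typical orbit. The whole trace of that orbit avoids $C$, so the component has boundary $C$.

## 6 Verification and scope

The proofs above are written arguments. They have not been formalized, and the Lean development accompanying [15] does not cover them. All statements concern two sites. For the ordinary rule, Theorem 2 assumes a regular law, and we make no assertion about general starts for other laws.

### Use of artificial intelligence

An AI system developed the arguments and wrote this paper, starting from [15]. The paper has not had independent human review.
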